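# Identification and efficient estimation for multivariate skew-elliptical distributions with unknown generator and unknown skewing function

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A generalized skew-elliptical distribution describes a sample selected from an elliptical population by a mechanism whose acceptance probabilities at opposite points sum to one. Existing semiparametric methods specify either the population density or the mechanism up to finitely many parameters. We show that in two or more dimensions neither need be specified. The centre, shape, radial density and skewing function are all identified unless the characteristic function of the population has compact support. This exception cannot be removed, but no density has more than two representations. Outside the exception, a minimum distance estimator is consistent without smoothness or moment conditions. It is asymptotically normal at the root-$n$ rate if the skewing function is not affine; for a population with unbounded support, this means only that the selection is biased. If the Fisher information is also finite, a one-step update attains the semiparametric efficiency bound. We also obtain convergence rates in the absence of selection bias, and confidence regions with guaranteed coverage at every sample size.

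*Some key words*: Characteristic function; Efficient score; Identifiability; Selection bias; Semiparametric model.

## 1. INTRODUCTION

The skew-normal distribution of Azzalini (1985) led to a general recipe in which a symmetric density is multiplied by a skewing function (Azzalini & Capitanio, 2003; Wang et al., 2004). When the symmetric density is elliptical, one obtains the generalized skew-elliptical densities of Genton & Loperfido (2005),

$$f(x)=2\det(B)\,g\{B(x-\xi)\}\,w\{B(x-\xi)\},\qquad x\in\mathbb R^d. \tag{1}$$

Here $B=\Sigma^{-1/2}$ is symmetric and positive definite, the generator $g$ is a spherically symmetric density, and $w\geq0$ satisfies $w(y)+w(-y)=1$. We write $w$ for the skewing function because the number $\pi$ will be needed. Since $g$ can absorb a scale factor, we require $\operatorname{tr}B=d$.

Model (1) arises when a unit with value $x$, drawn from the population density $\det(B)g\{B(x-\xi)\}$, enters the sample with probability $w\{B(x-\xi)\}$. The aim is to recover the population from the selected sample, and the basic question is how much must be known in advance.

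One line of work leaves $w$ free and specifies $g$. Ma et al. (2005) derived the efficient score. For $d=1$, normal $g$ and twice differentiable $w$, Ma & Hart (2007) attained the efficiency bound by local likelihood, starting from a root-$n$ consistent estimator. Azzalini et al. (2010) and Potgieter & Genton (2013) used the fact that the distribution of an even function of $X-\xi$ does not involve $w$, the latter through the characteristic function. Multiple roots are a recurring difficulty in these methods. A second line of work leaves $g$ free and models the selection parametrically (Genton et al., 2012; Ma et al., 2013).

There is an evident reason for not freeing both functions. Every density has a skew-symmetric representation about every point (Wang et al., 2004), so for $d=1$ the centre in (1) is then arbitrary. Specifying $g$ is accordingly regarded as necessary when $w$ is unknown; see Potgieter (2017, §2). The conclusions then rest on a distributional assumption about a population that is never observed directly.

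This article shows that, for $d\geq2$, ellipticity can replace that assumption. Section 2 proves that all four components of (1) are identified, apart from a narrow exceptional class of generators. Section 3 constructs estimators that require neither a consistent starting value nor a rule for choosing among roots. Section 4 establishes their consistency, determines exactly when the efficient information is nonsingular, and proves efficiency in that case. Section 5 shows that little is lost by discarding a correct normality assumption: under selection on one linear index, the relative efficiency is at least $1-3/\{d(d+2)\}$. We know of no earlier identification or estimation result for (1) with both $g$ and $w$ nonparametric. Proofs are collected in the Appendix.

## 2. IDENTIFIABILITY

Let $X$ have density (1), and put $Y=B(X-\xi)$ and $s=2w-1$. Then $s$ is odd and $Y$ has density $p=g(1+s)$. The *symmetrized law* of a random vector is its law after multiplication by an independent random sign. That of $Y$ has density $\{p(y)+p(-y)\}/2=g(y)$.

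It follows that $(\xi,B)$ belongs to a representation of $f$ if and only if the symmetrized law of $B(X-\xi)$ is spherical. This pair then determines $g$ almost everywhere, and $w=p/(2g)$ almost everywhere on $\{g>0\}$. Representations are counted up to these equivalences.

Write $\varphi(|t|)$ for the characteristic function of $g$. As the cosine is even,

$$E\cos\{t^{\mathrm T}(X-\xi)\}=\varphi(|Bt|). \tag{2}$$

Call $g$ *band-limited* if $\varphi(r)=0$ for all large $r$. Each of the following properties rules this out:

- $\varphi$ is positive, as for every normal scale mixture, including the $t$ and Cauchy laws;
- $g$ has an exponential moment, so that $\varphi$ is analytic;
- $g$ has no real-analytic version.

**THEOREM 1.** *Let $d\geq2$.*

(i) *If $f$ has a representation* (1) *in which $g$ is not band-limited, then it has no other representation of the form* (1).

(ii) *No density has more than two representations.*

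(iii) *Some densities have exactly two.*

In (i), nothing is assumed about $w$ or about the competing representation. The idea is to compare (2) for two centres $\xi_1$ and $\xi_2$. On the hyperplane $t^{\mathrm T}(\xi_2-\xi_1)=0$ the cosines agree, which forces the generators to agree up to scale. On the hyperplane $t^{\mathrm T}(\xi_2-\xi_1)=\pi$ they have opposite signs, which forces $\varphi$ to vanish eventually.

For $d=1$ these hyperplanes are single points, but the second still gives a result under a nonparametric restriction on $g$. Throughout, $X_1,\ldots,X_n$ is a random sample from (1), with true values $\xi_0$ and $B_0$. For $d=1$, let $t_n(\xi)$ be the smaller of $n$ and $\inf\{t>0:\sum_i\cos t(X_i-\xi)\leq0\}$.

**PROPOSITION 1.** *Let $d=1$. A density has at most one representation with $\varphi$ everywhere positive. If the true representation has this property, any estimator $\check\xi$ with $t_n(\check\xi)\geq\sup_\xi t_n(\xi)/2$ satisfies $|\check\xi-\xi_0|\leq2\pi/t_n(\xi_0)\to0$ almost surely.*

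From now on, $d\geq2$.

## 3. MINIMUM DISTANCE AND ONE-STEP ESTIMATORS

Theorem 1 suggests seeking the affine map that makes the symmetrized sample most nearly spherical. We measure nonsphericity by a kernel distance of the kind studied by Gretton et al. (2012).

Let $U$ be uniform on the unit sphere, and let $\bar h(y)=Eh(|y|U)$ denote the spherical average of a function $h$. Put $v=\rho(z)=z/(1+|z|^2)^{1/2}$, and define

$$\Psi(z)=\left(\frac{v^{\otimes2k}-|v|^{2k}E(U^{\otimes2k})}{\{(2k)!\}^{1/2}}\right)_{k\geq1},$$

an element of the Hilbert space $\mathcal H=\bigoplus_{k\geq1}(\mathbb R^d)^{\otimes2k}$. The function $\Psi$ is even, $\bar\Psi=0$ and $\|\Psi\|\leq1$. With $v'=\rho(z')$, its inner products are

$$K(z,z')=\langle\Psi(z),\Psi(z')\rangle=\cosh(v^{\mathrm T}v')-E\cosh(|v||v'|U_1).$$

We use the parameter $\theta=(B,b)$, where $b=B\xi$. It ranges over the set $\Theta$ in which $b\in\mathbb R^d$ and $B$ is symmetric and nonnegative definite with trace $d$. We regard $\Theta$ as a subset of $\mathbb R^q$, $q=d(d+3)/2-1$. Define

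$$m_n(\theta)=\frac1n\sum_{i=1}^n\Psi(BX_i-b),\qquad D_n(\theta)=\|m_n(\theta)\|^2=\frac1{n^2}\sum_{i,j}K(BX_i-b,BX_j-b).$$

The estimators are obtained as follows, with an asterisk denoting an adjoint.

*Step* 1. Find a measurable $\tilde\theta=(\tilde B,\tilde b)\in\Theta$ with $D_n(\tilde\theta)\leq\inf_\Theta D_n+n^{-2}$.

*Step* 2. Put $Z_i=\tilde BX_i-\tilde b$. Let $\Gamma_n:\mathbb R^q\to\mathcal H$ be the derivative of $m_n$ at $\tilde\theta$, and let $\Omega_n$ be the operator $\eta\mapsto n^{-1}\sum_i\langle\Psi(Z_i),\eta\rangle\Psi(Z_i)$.

*Step* 3. For a constant $\lambda=\lambda_n>0$, compute

$$A_n=(\Omega_n+\lambda I)^{-1}\Gamma_n,\qquad\mathcal I_n=A_n^*\Gamma_n,\qquad\hat\theta=\tilde\theta-\mathcal I_n^{-1}A_n^*m_n(\tilde\theta). \tag{3}$$

The centre is estimated by $\tilde\xi=\tilde B^{-1}\tilde b$ or $\hat\xi=\hat B^{-1}\hat b$. An arbitrary value is used if an inverse does not exist.

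Step 3 uses the regularization that Carrasco & Florens (2000) introduced for infinitely many moment conditions. It is a finite calculation. If $R\eta$ is the vector with entries $\langle\Psi(Z_i),\eta\rangle$, then $RR^*$ has entries $K(Z_i,Z_j)$ and

$$(\Omega_n+\lambda I)^{-1}=\lambda^{-1}\{I-R^*(RR^*+n\lambda I)^{-1}R\}.$$

Thus only $K$ and its derivatives are needed, and neither $g$ nor $w$ is estimated.

## 4. ASYMPTOTIC PROPERTIES

Let $m(\theta)=E\Psi(BX-b)$, let $\Gamma$ be its derivative at $\theta_0$, and let $\Omega$ be the covariance operator of $\Psi(Y)$, where $Y=B_0(X-\xi_0)$. Call $w$ *affine* if, for some vector $a$, $s(y)=a^{\mathrm T}y$ almost everywhere on $\{g>0\}$. If $g$ has unbounded support, the bound $|s|\leq1$ leaves only one affine skewing function, $w\equiv1/2$.

**THEOREM 2.** *Suppose that $g$ is not band-limited. Then $\tilde\theta\to\theta_0$ almost surely. If also $w$ is not affine, then $\Gamma^*\Gamma$ is nonsingular and, in distribution,*

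$$n^{1/2}(\tilde\theta-\theta_0)\to N\{0,(\Gamma^*\Gamma)^{-1}\Gamma^*\Omega\Gamma(\Gamma^*\Gamma)^{-1}\}.$$

The theorem allows discontinuous $g$ and $w$, and populations without moments. To discuss efficiency we assume finite Fisher information for location and scatter: $p^{1/2}$ has a weak gradient, and

$$\int(1+|y|^2)\,|\nabla p^{1/2}(y)|^2\,dy<\infty. \tag{4}$$

For a direction $\dot\theta=(\dot B,\dot b)$, with $\operatorname{tr}\dot B=0$ and induced change $\dot\xi$ in the centre, put

$$M=\dot BB_0^{-1},\qquad c=\dot B\xi_0-\dot b=-B_0\dot\xi, \tag{5}$$

so that $\dot BX-\dot b=MY+c$. Define $S_g$ and $S_{\rm eff}$ on $\{g>0\}$ by

$$\dot\theta^{\mathrm T}S_g(y)=\frac{\operatorname{div}[\{My+c\,s(y)\}g(y)]}{g(y)},\qquad S_{\rm eff}=S_g-\bar S_g, \tag{6}$$

and let $\mathcal I=E\{S_{\rm eff}(Y)S_{\rm eff}(Y)^{\mathrm T}\}$.

**THEOREM 3.** *Assume* (4), *and treat both $g$ and $w$ as unknown.*

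(i) *The efficient score for $\theta$ is $S_{\rm eff}$. The matrix $\mathcal I$ is nonsingular if and only if $w$ is not affine. If $w$ is affine, the efficient information for $\xi$ is zero.*

(ii) *Suppose that $g$ is not band-limited, $w$ is not affine, $\lambda\to0$ and $n\lambda^3\to\infty$. Then $\mathcal I_n\to\mathcal I$ in probability and, with $Y_i=B_0(X_i-\xi_0)$,*

$$n^{1/2}(\hat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\mathcal I^{-1}S_{\rm eff}(Y_i)+o_p(1).$$

*Hence $\hat\theta$ is semiparametrically efficient, with limit law $N(0,\mathcal I^{-1})$.*

For a population with unbounded support, the only case left is $w\equiv1/2$. There, ignorance of the selection mechanism reduces the rate.

**THEOREM 4.** *Suppose that $g$ is not band-limited and $w\equiv1/2$. Put $r_n=n^{-1/8}$ if $g$ is normal, and $r_n=n^{-1/4}$ otherwise.*

(i) *We have $\tilde\xi-\xi_0=O_p(r_n)$. More generally, $\tilde\xi-\xi_n=O_p(r_n)$ under any sequence of densities $f_n$ of the form* (1), *with centres $\xi_n$, such that $\int|f_n-f|=O(n^{-1/2})$.*

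(ii) *Suppose that $g$ is positive and twice continuously differentiable, with*

$$\int g(y)^{-1}\sup_{|\delta|\leq1}\|\nabla^2g(y+\delta)\|^2\,dy<\infty,$$

*as holds for normal and $t$ generators. There are $\epsilon>0$ and a sequence $f_n$ as in* (i) *such that, for all large $n$, every estimator of the centre has error at least $\epsilon r_n$ with probability at least $1/4$ under either $f$ or $f_n$.*

The same exponents, and the special role of the normal, occur in the parametric univariate analysis of Hallin & Ley (2014).

An analyst will not know which rate applies. Confidence regions can nevertheless be obtained by inverting a Monte Carlo test of invariance, a standard device; see Chiu & Bloem-Reddy (2023) for kernel versions. Fix $J\geq1$, draw independent uniform unit vectors $U_{ij}$, and put

$$m_n^{(j)}(\theta)=\frac1n\sum_{i=1}^n\Psi(|BX_i-b|\,U_{ij}),\qquad\mathcal C_n=\Big\{\theta\in\Theta:\|m_n(\theta)\|\leq\max_{j\leq J}\|m_n^{(j)}(\theta)\|\Big\}.$$

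**COROLLARY 1.** *For every $n$, $g$ and $w$, $\operatorname{pr}(\theta_0\in\mathcal C_n)\geq J/(J+1)$. If $g$ is not band-limited, $\sup_{\theta\in\mathcal C_n}|\xi-\xi_0|$ is $O_p(n^{-1/2})$ when $w$ is not affine, and $O_p(r_n)$ when $w\equiv1/2$.*

A supremum over an empty set is taken to be zero. The remaining feature of the population is its radial distribution function $G(r)=\int_{|y|\leq r}g(y)\,dy$. Let $G_n$ be the empirical distribution function of $|Z_1|,\ldots,|Z_n|$.

**COROLLARY 2.** *If $g$ is not band-limited, $\sup_r|G_n(r)-G(r)|\to0$ almost surely. If also* (4) *holds and $w$ is not affine, this supremum is $O_p(n^{-1/2})$.*

The rates above are not claimed to be uniform over the whole model. For bounded support and a nonconstant affine $w$, we prove consistency and coverage but no rate. Step 1 is a nonconvex minimization in $q$ variables, whose numerical solution is not studied here.

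## 5. AN EXAMPLE

We now quantify the cost of not assuming normality when the population is in fact normal. Suppose that selection depends on one linear combination of the variables, as in the multivariate skew-normal distribution of Azzalini & Dalla Valle (1996). The analyst is not told this, and treats $w$ as unrestricted. Let $\mathcal I_\xi$ be the efficient information for $\xi$ with $g$ unknown. Let $\mathcal I_\xi^{N}$ be its counterpart when the population is known to be normal, with unknown covariance matrix.

**PROPOSITION 2.** *Suppose that $g$ is normal, $w(y)$ is a nonconstant function of $u^{\mathrm T}y$ for some unit vector $u$, and* (4) *holds. Then, in the ordering of nonnegative definite matrices,*

$$\left\{1-\frac3{d(d+2)}\right\}\mathcal I_\xi^{N}\leq\mathcal I_\xi\leq\mathcal I_\xi^{N}.$$

For every linear function of the centre, the asymptotic efficiency of $\hat\xi$ relative to the normal-theory bound is therefore at least 62·5% for $d=2$, 80% for $d=3$ and 97·5% for $d=10$. The proof shows that the entire loss is in the direction of selection.

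## APPENDIX

### *Technical proofs*

Throughout, $W$ has density $g$, and $C$ is a positive constant that may change between occurrences. Every $\varphi$ in (2) is continuous, with $\varphi(0)=1$ and, by the Riemann–Lebesgue lemma, $\varphi(\infty)=0$.

*Proof of Theorem* 1. (i) Index two representations by 1 and 2. First let $\xi_1=\xi_2$. By (2), $\varphi_1(r)=\varphi_2\{k(u)r\}$ for every unit vector $u$, where $k(u)=|B_2u|/|B_1u|$. An identity $\varphi_2(\kappa r)\equiv\varphi_2(r)$ with $\kappa\neq1$ would, on iteration, give $\varphi_2(0)=\varphi_2(\infty)$. Hence $k(u)$ is a constant $k$, so $B_2^2=k^2B_1^2$. The trace constraint gives $B_1=B_2$, and the representations coincide.

Now let $\delta=\xi_2-\xi_1\neq0$. Applying (2) along a line orthogonal to $\delta$ gives $\varphi_2(r)=\varphi_1(kr)$ for some $k>0$. Write $\varphi=\varphi_1$, $\nu_1(t)=|B_1t|$ and $\nu_2(t)=k|B_2t|$. On $\Pi=\{t:t^{\mathrm T}\delta=\pi\}$, (2) gives

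$$\varphi\{\nu_1(t)\}=-\varphi\{\nu_2(t)\}. \tag{A1}$$

Since $\Pi$ is closed, connected and unbounded, $\min(\nu_1,\nu_2)$ maps it onto an interval $[r_0,\infty)$.

Suppose that $\varphi$ does not vanish identically on this interval. Then $|\varphi|$ has a positive maximum there, and a largest maximizer $r_1$. Choose $t\in\Pi$ with $\min\{\nu_1(t),\nu_2(t)\}=r_1$, and let $r_2=\max\{\nu_1(t),\nu_2(t)\}$. By (A1), $\varphi(r_2)=-\varphi(r_1)$. Thus $r_2\geq r_1$ is also a maximizer, so $r_2=r_1$ and $\varphi(r_1)=0$, a contradiction. Both generators are therefore band-limited.

(ii) By the above, three representations would have distinct centres, and generators equal up to scale to a single band-limited one. Choose $u$ such that the numbers $x_j=u^{\mathrm T}\xi_j$ are distinct. Put $a_1=x_2-x_3$, $a_2=x_3-x_1$ and $a_3=x_1-x_2$. The identity $\sum_j\sin(ra_j)\cos\{r(x-x_j)\}=0$ and (2) imply that, for some $k_j>0$,

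$$\sum_{j=1}^3\sin(ra_j)\,\varphi(k_jr)=0\qquad(r\geq0).$$

Let $r_*=\sup\{r:\varphi(r)\neq0\}$, $k=\min_jk_j$ and $\mathcal J=\{j:k_j=k\}$. On some open interval slightly below $r_*/k$, we have $\varphi(kr)\neq0$ and $\varphi(k_jr)=0$ for $j\notin\mathcal J$. Hence $\sum_{j\in\mathcal J}\sin(ra_j)$ vanishes on an interval, and so identically. It follows that $\sum_{\mathcal J}a_j=\sum_{\mathcal J}a_j^3=0$. The $a_j$ are nonzero and sum to zero, so the first equation forces $\mathcal J=\{1,2,3\}$. The second then reads $3a_1a_2a_3=0$, which is false.

(iii) Let $k_0$ be a spherical Schwartz density whose Fourier transform $\hat k_0$ is supported in the unit ball. One can take the normalized square of the Fourier transform of a smooth radial function supported in the ball of radius $1/2$. For $|a|<1$, let $k_a$ be the real even function with Fourier transform $\hat k_0(t)/\cos(a^{\mathrm T}t)$, extended by zero outside the unit ball. Then $k_a\to k_0$ in the Schwartz topology as $a\to0$.

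Let $g_0(x)\propto(1+|x|^2)^{-(d+1)/2}$ be the Cauchy density. Both $g_0(x-y)/g_0(x)$ and its reciprocal are at most $C(1+|y|)^{d+1}$. Hence $k_0*g_0\geq g_0/C$ and $|k_a-k_0|*g_0\leq o(1)g_0$, uniformly in $x$. For small $a\neq0$, $f=k_a*g_0$ is therefore a positive even density. Its symmetrization about either $a$ or $-a$ is $\{f(y+a)+f(y-a)\}/2$, whose Fourier transform is the radial function $\hat k_0\hat g_0$. Both points are thus centres. □

*Proof of Proposition* 1. For distinct centres $\xi_1$ and $\xi_2$, the left-hand sides of (2) at $t=\pi/|\xi_1-\xi_2|$ are negatives of each other, so they cannot both be positive. The same argument for empirical means gives $\min\{t_n(\xi_1),t_n(\xi_2)\}\leq\pi/|\xi_1-\xi_2|$, which proves the bound. The empirical characteristic function converges uniformly on compact sets almost surely. Since $\varphi>0$, it follows that $t_n(\xi_0)\to\infty$. □

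The remaining proofs use two bounds. The power series defining $\Psi$ has bounded derivatives of every order on $|v|\leq1$, and $\|\nabla^j\rho(z)\|\leq C_j(1+|z|)^{-j}$. Therefore

$$\|\nabla^j\Psi(z)\|\leq C_j(1+|z|)^{-j}\qquad(j\geq0). \tag{A2}$$

Also, $U_1$ has a density that is bounded near zero, so $E(1+r|U_1|)^{-2}\leq C/(1+r)$. Conditioning on $|W|$ gives, for every unit vector $u$ and without any moment assumption,

$$E\{(1+|W|)(1+|u^{\mathrm T}W|)^{-2}\}\leq C. \tag{A3}$$

**LEMMA A1.** (i) *$E\Psi(Z)=0$ if and only if the symmetrized law of $Z$ is spherical.*

(ii) *For each even $h\in C_c^\infty(\mathbb R^d)$, there are $\eta_k\in\mathcal H$ such that $(1+|z|)^j\nabla^j\{\langle\eta_k,\Psi\rangle-h+\bar h\}(z)\to0$ uniformly in $z$, for $0\leq j\leq4$.*

(iii) *Let $L(h)=\sum_{j=1}^4E\{\nabla^jh(W)\cdot a_j(W)\}$, where the tensors $a_j$ satisfy $\|a_j(y)\|\leq C(1+|y|)$ and $a_j(-y)=(-1)^ja_j(y)$. If $L(\Psi)=0$, then, for each Schwartz function $H$ on $\mathbb R$, the value of $L$ at $y\mapsto H(u^{\mathrm T}y)$ is the same for all unit vectors $u$.*

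*Proof.* (i) Put $V=\rho(Z)$ and take $U$ independent of $V$. The equation says that the symmetrized law of $V$ has the same moments as $|V|U$. These laws have bounded support, so they are determined by their moments. Finally, $\rho$ is injective and commutes with orthogonal maps.

(ii) The function $h\circ\rho^{-1}$ is smooth and compactly supported in the open unit ball. It is thus the limit, in $C^4$ of the closed ball, of even polynomials $q_k$. Averaging over rotations is continuous in this norm, and $(q_k-\bar q_k)\circ\rho$ has the form $\langle\eta_k,\Psi\rangle$. The chain rule gives the result.

(iii) By (ii), $L(h)=L(\bar h)$ for even $h\in C_c^\infty$. Both sides vanish for odd $h$. Hence $L$ is rotation invariant on $C_c^\infty$. Apply this to $\chi(|y|/r)H(u^{\mathrm T}y)$, where $\chi$ is a smooth cut-off equal to one near zero. For $r\geq1$, the derivatives up to order four are bounded by $C(1+|u^{\mathrm T}y|)^{-2}$. By (A3) and dominated convergence, we may let $r\to\infty$. □

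Fix a closed ball $\Theta_0$ about $\theta_0$ on which $B$ is positive definite. There $1+|x|\leq C(1+|Bx-b|)$. By (A2), each $\theta$-derivative of $\Psi(Bx-b)$ is therefore bounded uniformly in $x$ and $\theta\in\Theta_0$.

**LEMMA A2.** *We have $\sup_\Theta\|m_n-m\|\to0$ almost surely, and $\sup_{\Theta_0}\|m_n-m\|=O_p(n^{-1/2})$. If $g$ is not band-limited, $\|m\|$ is bounded away from zero outside every neighbourhood of $\theta_0$.*

*Proof.* With $(\tau,\beta)=(1,b)/(1+|b|^2)^{1/2}$,

$$\rho(Bx-b)=\frac{\tau Bx-\beta}{(\tau^2+|\tau Bx-\beta|^2)^{1/2}}.$$

Adjoining the points with $\tau=0$ and $|\beta|=1$ makes $\Theta$ compact. For each $x$, $\Psi(Bx-b)$ extends continuously and has norm at most one. The uniform law of large numbers gives the first assertion.

Each derivative of $m_n-m$ has mean squared norm $O(n^{-1})$, uniformly on $\Theta_0$. Sobolev's inequality, applied to each coordinate in $\mathcal H$ and summed, gives

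$$E\sup_{\Theta_0}\|m_n-m\|^2\leq C\sum_{|\alpha|\leq q}\int_{\Theta_0}E\|\partial^\alpha(m_n-m)\|^2\,d\theta=O(n^{-1}).$$

For the last assertion, it suffices to show that $\theta_0$ is the only zero of the extended $m$. At $\tau=0$, the first component of $m$ is proportional to $\beta\beta^{\mathrm T}-I/d\neq0$. If $\tau>0$ and $B$ is singular, the symmetrized law of $BX-b$ is carried by two hyperplanes, and it has no atom because $B\neq0$. Such a law is not spherical. If $\tau>0$ and $B$ is nonsingular, Lemma A1(i) and Theorem 1(i) apply. □

**LEMMA A3.** *If $w$ is not affine, $\Gamma$ is injective. If $w$ is affine, then for each $\dot\xi$ there is a traceless $\dot B$ such that $\Gamma\dot\theta=0$.*

*Proof.* Diagonalizing $B_0$ shows that $\dot B\mapsto\dot BB_0^{-1}+B_0^{-1}\dot B$ is a bijection of the symmetric matrices, taking $B_0$ to $2I$. Thus $\dot B\mapsto M+M^{\mathrm T}$ is a bijection from traceless symmetric matrices to symmetric matrices modulo multiples of $I$.

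Since $\nabla\Psi$ and $s$ are odd, (5) gives

$$\Gamma\dot\theta=E[\nabla\Psi(W)\cdot\{MW+c\,s(W)\}]. \tag{A4}$$

Suppose that this is zero. For Schwartz $H$, put $\alpha(H)=E\{W_1H'(W_1)\}$. By (A3) and sphericity, $E\{WH'(u^{\mathrm T}W)\}=\alpha(H)u$. Choose a unit vector $u_0$ orthogonal to $c$, and let $\gamma=u_0^{\mathrm T}Mu_0$. Comparing $u$ with $u_0$ in Lemma A1(iii) gives

$$u^{\mathrm T}(M-\gamma I)u\;\alpha(H)+(u^{\mathrm T}c)\,E\{H'(u^{\mathrm T}W)s(W)\}=0. \tag{A5}$$

For $H(x)=\exp(-x^2)$ we have $\alpha(H)<0$, so the quadratic form $u^{\mathrm T}(M-\gamma I)u$ vanishes whenever $u^{\mathrm T}c=0$. If $c=0$, then $M+M^{\mathrm T}=2\gamma I$, whence $\dot\theta=0$.

If $c\neq0$, the quadratic form factorizes as $-(u^{\mathrm T}c)(u^{\mathrm T}a)$ for some vector $a$. With $F(y)=\{s(y)-a^{\mathrm T}y\}g(y)$, equation (A5) becomes

$$\int H'(u^{\mathrm T}y)F(y)\,dy=0\qquad(u^{\mathrm T}c\neq0). \tag{A6}$$

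Let $\zeta\in C_c^\infty(\mathbb R^d\setminus\{0\})$. In polar coordinates,

$$\int e^{it^{\mathrm T}y}\zeta(t)\,dt=\int_{|u|=1}H_u'(u^{\mathrm T}y)\,du,\qquad H_u(x)=-i\int_0^\infty e^{irx}\zeta(ru)r^{d-2}\,dr.$$

The $H_u$ are Schwartz functions, with bounds uniform in $u$. Multiply by $F(y)$ and integrate; (A3) justifies Fubini's theorem, and the result is zero by (A6). The Fourier transform of the tempered distribution $F$ is therefore supported at the origin, so $F$ is a polynomial almost everywhere. Since $\int|F(y)|(1+|y|)^{-1}dy<\infty$, this polynomial is zero. Hence $w$ is affine.

Conversely, let $s(y)=a^{\mathrm T}y$. Given $c$, choose $\dot B$ so that $M+ca^{\mathrm T}$ is a multiple of $I$ plus an antisymmetric matrix. Then $\exp\{t(M+ca^{\mathrm T})\}W$ is spherical for all $t$, so $\Psi$ has mean zero at this vector. Differentiating at $t=0$ shows that (A4) vanishes. □

*Proof of Theorem* 2. As $m(\theta_0)=0$,

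$$\|m_n(\tilde\theta)\|\leq\|m_n(\theta_0)\|+n^{-1}.$$

Lemma A2 gives first $\tilde\theta\to\theta_0$ almost surely, and then

$$\|m(\tilde\theta)\|=O_p(n^{-1/2}). \tag{A7}$$

If $w$ is not affine, Lemma A3 gives

$$\|m(\theta)\|\geq|\theta-\theta_0|/C \tag{A8}$$

near $\theta_0$, so $\tilde\theta$ is root-$n$ consistent. So is $\theta^\dagger=\theta_0-(\Gamma^*\Gamma)^{-1}\Gamma^*m_n(\theta_0)$.

The derivative of $m_n$ at $\theta_0$ is $\Gamma+O_p(n^{-1/2})$, and its second derivatives are bounded on $\Theta_0$. At both $\tilde\theta$ and $\theta^\dagger$, therefore,

$$m_n(\theta)=m_n(\theta_0)+\Gamma(\theta-\theta_0)+O_p(n^{-1}).$$

The vector $m_n(\theta_0)+\Gamma(\theta^\dagger-\theta_0)$ is orthogonal to the range of $\Gamma$, so

$$\|\Gamma(\tilde\theta-\theta^\dagger)\|^2=D_n(\tilde\theta)-D_n(\theta^\dagger)+O_p(n^{-3/2})\leq n^{-2}+O_p(n^{-3/2}).$$

Thus $\tilde\theta-\theta^\dagger=o_p(n^{-1/2})$, and the central limit theorem applies to $\theta^\dagger$. □

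*Proof of Theorem* 3. (i) Put $f_\theta(x)=\det(B)p(Bx-b)$. For $h\in C_c^\infty$, the map $\theta\mapsto\det(B)^{1/2}h(B\,\cdot-b)$ is continuously differentiable in $L_2$. On $\Theta_0$, its derivative is bounded by $C\{\|h\|_2+\|(1+|y|)\nabla h\|_2\}$. Under (4), truncation and mollification approximate $p^{1/2}$ in this norm. Hence $f_\theta$ is differentiable in quadratic mean, with directional score

$$\ell=\operatorname{div}\{(My+c)p\}/p.$$

The mean-zero subspace of $L_2(p)$ is the orthogonal sum of three spaces:

- $\mathcal O$, the functions with conditional mean zero given the pair $\{Y,-Y\}$;
- $\mathcal R$, the radial functions with mean zero;
- $\mathcal E$, the even functions $h$ with $\bar h=0$.

For even functions, the norms of $L_2(p)$ and $L_2(g)$ agree. By Lemma A1(ii), the bounded operator $Q:\mathcal H\to\mathcal E$, $Q\eta=\langle\eta,\Psi\rangle$, has dense range.

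Each $Q\eta$ is bounded and has mean zero under every $(g,w)$, so every nuisance score is orthogonal to $\mathcal E$. Conversely, take bounded $h_1\in\mathcal R$ and $h_2\in\mathcal O$; such functions are dense in these spaces. For small $t$, the density $p\{1+t(h_1+h_2)\}$ has the spherical symmetrization $g(1+th_1)$, and so lies in the model. The nuisance tangent space is thus $\mathcal R\oplus\mathcal O$.

The conditional mean of $\ell$ given $\{Y,-Y\}$ is the even part of $\ell p$ divided by $g$, namely $\dot\theta^{\mathrm T}S_g$. Its projection on $\mathcal E$ is $\dot\theta^{\mathrm T}S_{\rm eff}$, which identifies the efficient score.

Regard $S=S_{\rm eff}$ as a map from $\mathbb R^q$ to $\mathcal E$. Differentiating $\int\Psi(Bx-b)f_\theta(x)\,dx=0$ gives $\Gamma\dot\theta=-E\{\Psi(Y)\ell(Y)\}$, that is,

$$\Gamma=-Q^*S. \tag{A9}$$

As $Q^*$ is injective, $\Gamma$ and $\mathcal I=S^*S$ have the same null space. Lemma A3 completes (i).

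(ii) We have $\Omega=Q^*Q$. Put $A=(\Omega+\lambda I)^{-1}\Gamma$. By (A9), the spectral theorem and the injectivity of $QQ^*$,

$$\|A\|=O(\lambda^{-1/2}),\qquad QA=-QQ^*(QQ^*+\lambda I)^{-1}S\to-S,\qquad A^*\Gamma=-(QA)^*S\to\mathcal I.$$

The quantities $\Gamma_n$ and $\Omega_n$ are averages of bounded functions that are uniformly Lipschitz on $\Theta_0$, evaluated at $\tilde\theta$. By Theorem 2, their errors in Hilbert–Schmidt norm are $O_p(n^{-1/2})$. Therefore

$$A_n-A=(\Omega_n+\lambda I)^{-1}\{\Gamma_n-\Gamma-(\Omega_n-\Omega)A\}=O_p(n^{-1/2}\lambda^{-3/2})=o_p(1),$$

and $\mathcal I_n=A^*\Gamma+(A_n-A)^*\Gamma_n+A^*(\Gamma_n-\Gamma)\to\mathcal I$ in probability.

Expansion about $\tilde\theta$ gives $m_n(\tilde\theta)=m_n(\theta_0)+\Gamma_n(\tilde\theta-\theta_0)+O_p(n^{-1})$. Substituting in (3), and using $n\lambda\to\infty$, we obtain

$$n^{1/2}(\hat\theta-\theta_0)=-\mathcal I_n^{-1}n^{1/2}A^*m_n(\theta_0)+o_p(1)=-\mathcal I_n^{-1}n^{-1/2}\sum_{i=1}^n(QA)(Y_i)+o_p(1).$$

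The nonrandom function $QA+S$ has mean zero and variance tending to zero, so $QA$ may be replaced by $-S$. An estimator that is asymptotically linear with the efficient influence function is regular and efficient (van der Vaart, 1998, Lemmas 25.23 and 25.25). □

*Proof of Theorem* 4. (i) We first show that, near $\theta_0$,

$$\|m(\theta)\|\geq|\xi-\xi_0|^\kappa/C, \tag{A10}$$

where $\kappa=4$ for normal $g$ and $\kappa=2$ otherwise. Since $w\equiv1/2$, the vector $BX-b$ is distributed as $\Lambda^{1/2}W+B(\xi_0-\xi)$, where $\Lambda=BB_0^{-2}B$.

Let $g$ be nonnormal. Write this last vector as $\tau(W+NW+\delta)$, with $N$ symmetric and traceless. As $\theta\to\theta_0$, $(\tau,N,\delta)\to(1,0,0)$, and $|\delta|$ is of the same order as $|\xi-\xi_0|$. As a function of $(\tau,N,\delta)$, $m$ is smooth by (A2), even in $\delta$, and zero when $N=0$ and $\delta=0$. Hence $m=L(\Psi)+o(\|N\|+|\delta|^2)$, where

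$$L(h)=E\{\nabla h(W)\cdot NW+\tfrac12\nabla^2h(W)\cdot\delta^{\otimes2}\}.$$

If $L(\Psi)=0$, Lemma A1(iii) shows that

$$(u^{\mathrm T}Nu)\,E\{W_1H'(W_1)\}+\tfrac12(u^{\mathrm T}\delta)^2EH''(W_1)$$

does not depend on $u$. For $\delta=0$, this forces $N=0$. For $\delta\neq0$, compare directions parallel and orthogonal to $\delta$. This gives $EH''(W_1)=\gamma E\{W_1H'(W_1)\}$ for a constant $\gamma$ and all Schwartz $H$. The density $g_1$ of $W_1$ then satisfies $(g_1'+\gamma xg_1)'=0$ as a distribution. The expression in brackets is odd, so it is zero. Thus $g_1$, and hence $g$, is normal, contrary to assumption. Compactness of $\{\|N\|+|\delta|^2=1\}$ and homogeneity now give $\|L(\Psi)\|\geq(\|N\|+|\delta|^2)/C$, proving (A10).

Let $g$ be the $N(0,\sigma^2I)$ density. Now put $\delta=B(\xi_0-\xi)$, and write $\sigma^2\Lambda+\delta\delta^{\mathrm T}=\tau I+N$ with $N$ traceless. The symmetrized density of $BX-b$ is smooth in $(\tau,N,\delta)$ as an element of $L_1$, with Fourier transform

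$$\exp\{-t^{\mathrm T}(\tau I+N)t/2\}\,\cos(\delta^{\mathrm T}t)\exp\{(\delta^{\mathrm T}t)^2/2\}.$$

Its Taylor coefficients can be read from

$$e^{x^2/2}\cos x=1-x^4/12+O(x^6). \tag{A11}$$

Integration by parts gives $m=L(\Psi)+o(\|N\|+|\delta|^4)$, where now

$$L(h)=E\{\tfrac12\nabla^2h(W)\cdot N-\tfrac1{12}\nabla^4h(W)\cdot\delta^{\otimes4}\}.$$

The functionals $H\mapsto EH''(W_1)$ and $H\mapsto EH^{(4)}(W_1)$ are linearly independent. If $L(\Psi)=0$, Lemma A1(iii) therefore makes both $u^{\mathrm T}Nu$ and $(u^{\mathrm T}\delta)^4$ constant on the sphere, so $N=0$ and $\delta=0$. Compactness and homogeneity again give (A10).

Together, (A7) and (A10) prove the rate under $f$. A sample from $f_n$ can be coupled with one from $f$ so that they differ in $O_p(n^{1/2})$ places. This changes $m_n$ by $O_p(n^{-1/2})$ uniformly on $\Theta$. Hence $\tilde\theta\to\theta_0$ in probability and (A7) persist, with $m$ still computed under $f$. The parameter $\theta_n$ of $f_n$ satisfies $\|m(\theta_n)\|\leq\int|f_n-f|$. By Lemma A2 and (A10), both $\tilde\xi$ and $\xi_n$ are within $O_p(r_n)$ of $\xi_0$.

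(ii) The model is closed under nonsingular affine maps, so take $\xi_0=0$ and $B_0=I$. Put

$$g_\delta(y)=\{g(y+\delta)+g(y-\delta)\}/2,\qquad w_\delta(y)=g(y+\delta)/\{2g_\delta(y)\}.$$

Then $w_\delta$ is a skewing function and $f(x)=2g_\delta(x-\delta)w_\delta(x-\delta)$. For any centred elliptical density $g_*$, the density $f_*(x)=2g_*(x-\delta)w_\delta(x-\delta)$ has the form (1), with centre $\delta$. Since $g_*$ and $g_\delta$ are even,

$$\int(f_*^{1/2}-f^{1/2})^2=\int(g_*^{1/2}-g_\delta^{1/2})^2\leq\int(g_\delta-g_*)^2/g_*. \tag{A12}$$

For nonnormal $g$, take $g_*=g$. By Taylor's theorem and the assumed integrability, (A12) is $O(|\delta|^4)$.

For normal $g$, let $g_*$ be the $N(0,\sigma^2I+\delta\delta^{\mathrm T})$ density. By (A11), the $\delta$-derivatives of $g_\delta-g_*$ of order below four vanish at zero. For small $\delta$, those of order four are bounded by $C\exp\{-|y|^2/(3\sigma^2)\}$, while $1/g_*\leq C\exp\{|y|^2/(2\sigma^2)\}$. Thus (A12) is $O(|\delta|^8)$.

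Take $f_n=f_*$ with $|\delta|=2\epsilon r_n$. For small $\epsilon$, (A12) is at most $1/(4n)$. Then $\int|f_n-f|\leq n^{-1/2}$, and the total variation distance between the two sample laws is at most $1/2$. No estimate can be at distance less than $\epsilon r_n$ from both centres, so the two error probabilities sum to at least $1/2$. □

*Proof of Corollary* 1. Multiplying the $Y_i$ by independent random signs leaves $m_n(\theta_0)$ unchanged. It makes their directions uniform and independent of their lengths. Hence $m_n(\theta_0),m_n^{(1)}(\theta_0),\ldots,m_n^{(J)}(\theta_0)$ are exchangeable, which proves the coverage statement.

The summands of $m_n^{(j)}$ have mean zero and are smooth functions of $|\rho(BX_i-b)|^2$, with bounded derivatives. The proof of Lemma A2 therefore gives $\sup_\Theta\|m_n^{(j)}\|\to0$ and $\sup_{\Theta_0}\|m_n^{(j)}\|=O_p(n^{-1/2})$. It follows that $\mathcal C_n$ shrinks to $\theta_0$ and $\sup_{\mathcal C_n}\|m\|=O_p(n^{-1/2})$. Apply (A8) or (A10). □

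*Proof of Corollary* 2. The sets $\{x:|Bx-b|\leq r\}$ form a Vapnik–Chervonenkis class. Their empirical probabilities thus converge uniformly, almost surely and at rate $O_p(n^{-1/2})$. Under $f_\theta$, such a set has probability $G(r)$, so

$$\sup_r|\operatorname{pr}(|BX-b|\leq r)-G(r)|\leq\int|f_\theta-f|.$$

The right-hand side tends to zero as $\theta\to\theta_0$, by continuity of affine maps in $L_1$. Under (4) it is $O(|\theta-\theta_0|)$. Apply Theorem 2. □

*Proof of Proposition* 2. After rescaling and rotating, let $g$ be standard normal and $s=s(y_1)$. Then (6) gives

$$\dot\theta^{\mathrm T}S_g=\operatorname{tr}M-y^{\mathrm T}My-c_1h(y_1)-\sum_{j>1}c_jy_js(y_1),\qquad h(x)=xs(x)-s'(x).$$

The even function $h$ is the univariate efficient location score of Ma et al. (2005) and Ma & Hart (2007). Expand it as $\sum_{k\geq1}h_kP_{2k}$, where the $P_k$ are the orthonormal Hermite polynomials.

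When normality is known, the argument for Theorem 3 shows that the nuisance tangent space for $w$ is $\mathcal O$. The efficient score is then $S_g$, with no trace restriction on $\dot B$. The terms in $M$ span the Hermite polynomials of total degree two. Eliminating $B$ therefore leaves the components of degree four and higher.

When $g$ is unknown, we also subtract spherical averages. This operation preserves Hermite degree, and the terms in $M$ span the degree-two part of $\mathcal E$. Eliminating $B$ again leaves the components of degree four and higher.

For $j>1$, the term in $c_j$ is odd in $y_j$. It has zero spherical average, and it is orthogonal to the other location terms and their averages. In the coordinates $c$, the two information matrices are thus diagonal and differ only in the first entry.

For unit vectors $u$ and $u'$, $E\{P_{2k}(u^{\mathrm T}W)P_{2k}(u'^{\mathrm T}W)\}=(u^{\mathrm T}u')^{2k}$. The spherical average of $P_{2k}(y_1)$ consequently has squared norm $E(U_1^{2k})$. The first entries, with $g$ known and unknown respectively, are

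$$\sum_{k\geq2}h_k^2,\qquad\sum_{k\geq2}h_k^2\{1-E(U_1^{2k})\}.$$

Since $E(U_1^{2k})\leq E(U_1^4)=3/\{d(d+2)\}$ for $k\geq2$, the result follows. □
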